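# Estimating the Density of Network States from Multicast Probes: Tight Sample Complexity and Nonscalability at Small, Unequal Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ji and Elwalid cast multicast network monitoring as estimation of the joint density of all nodal states, hidden ones included. Using the mean-square error of the parameters as a simpler measure, they found that edge monitors are scalable when losses are small. We determine the sample complexity of the density problem itself. Consider any known tree with $N$ links and at least two children per internal node, with passive monitors at the leaves and at any set of internal nodes. Link losses are independent, with probabilities anywhere in $[0,u]$, where $1/N\le u\le u_0<1$. For small $\delta$, the number of probes necessary and sufficient for expected Kullback–Leibler error $\delta$ is $N/\delta+\Gamma^2/\delta^2$, up to factors depending only on $u_0$. Here $\Gamma$ is an explicit measure of missing information. A uniform $k$-ary tree with edge monitors and fixed $k$ is scalable if and only if $u=O(N^{-1/k})$. For fixed $u$, its growth rate is quadratic up to $u=1-k^{-2}$ and faster beyond. For fixed $u\le 3/4$, internal monitors can make this tree scalable only if all but $O(\sqrt{N\log N})$ nodes carry one, and this order is attained.**

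***Index Terms*—Density estimation, minimax lower bounds, missing information, monitor placement, multicast inference, sample complexity, scalability.**

## I. Introduction

A network manager usually sees which receivers obtained a packet, but not where the other copies were dropped. The joint density of all nodal states describes that unseen part. For instance, it gives the probability that a packet is dropped inside any chosen set of links. How many probes does it take to learn this density, and how does the answer depend on the size of the network and on where the monitors are?

Ji and Elwalid [1] posed this question for multicast trees, and called a monitoring approach scalable when the number of probes grows linearly with the network. They named the Kullback–Leibler divergence as the performance measure for the density, and for simplicity analyzed the mean-square error of the parameters instead. For a uniform tree of depth $L$, they concluded that edge monitors are scalable when the common loss probability is $o(1/L)$, and nonscalable when it is large. This work determines how far those conclusions extend to the density, when the links may have different losses.

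Do small losses still imply scalability? They do not. On a uniform $k$-ary tree with $N$ links, losses of at most $1/L^2$ already require $N^{2-o(1)}$ probes, whatever the estimator. The critical loss has order $N^{-1/k}$, which is exponentially small in the depth. The obstacle is a link that loses almost nothing and lies above links that do lose packets.

What is the growth rate for a given network? We determine it up to constant factors for every tree and every placement of passive monitors in the model of Section II. It is the sum of two terms. One is linear in $N$ and would be needed even with a monitor at every node. The other is the square of a sum of contributions from the unobservable nodes. The constants do not depend on the size, depth, degrees or monitors.

Can internal monitors help? For bounded degrees and a fixed loss bound of at most $3/4$, the second term reduces to a one-line recursion on the tree. This yields a placement of monitors that is optimal up to a constant factor in the number of probes. It also shows that a uniform tree becomes scalable only when nearly every node is monitored.

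The closest work besides [1] concerns estimation of the link parameters. Cáceres *et al.* [2] introduced the model and proved asymptotic normality of the maximum likelihood estimator on a fixed tree. Later work gave explicit estimators and studied their variances [3], [4], designed probing experiments [5], and treated general topologies [6]. Variance estimates do not settle the density problem, whose hard cases lie at the boundary of the parameter set. In distribution learning, nearly linear sample size suffices for tree Ising models that are fully observed [7], and for the leaf marginal of latent ones [8]. In both cases the target is the law of the observed variables. To our knowledge, tight bounds for the law of the complete state have not been given before.

Our tools have known origins. The lower bounds use Assouad's lemma [9], and one of them uses the rescaling of links that makes unicast tomography unidentifiable [10]. The estimator starts from two-sample capture–recapture [11], applied to two groups of children as in estimators discussed in [4]. Noise on every coordinate is also known to turn a linear sample size into a quadratic one in locally private estimation [12].

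Section II states the problem, and Section III defines the measure of missing information. Section IV gives the bounds, and Section V applies them to internal monitors. Sections VI and VII discuss the results. The proofs are in the appendices.

## II. Problem

### A. Model

We use the model of [1], [2]. A known tree has a source $0$ and a set $V$ of $N$ other nodes. Node $j$ has parent $f(j)$ and set of children $C(j)$, and link $j$ joins $f(j)$ to $j$. Each node of $V$ is a leaf or has at least two children.

For each probe, the links fail independently, link $j$ with probability $q_j=1-\alpha_j$. The state $X_j$ is $1$ if no link between the source and $j$ fails, and $0$ otherwise. We set $X_0=1$. Let $P_q$ be the law of $(X_j)_{j\in V}$, which is the complete likelihood of [1].

Passive monitors record $X_j$ for $j$ in a set $O$ containing all leaves. The set of unobservable nodes is $U=V\setminus O$, and $d=|U|$. The losses are unknown except for a bound
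$$0\le q_j\le u \qquad (j\in V).$$
We write $a=1-u$, and assume $0<u\le u_0$ for a fixed $u_0<1$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $u_0$.

### B. Performance and Scalability

An estimator maps the measurements of $n$ independent probes to a distribution $\hat P$ on $\{0,1\}^V$. It may be randomized, and $\hat P$ need not belong to the model. The sample complexity $n^*(\delta)$ is the least $n\ge1$ for which some estimator has
$$\mathbf E\,D(P_q\,\|\,\hat P)\le\delta\qquad\text{for all } q\in[0,u]^V, \tag{1}$$
where $D$ is the Kullback–Leibler divergence. We also use the squared Hellinger distance $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, which is at most $D(P\|Q)$.

A sequence of monitored networks is *scalable* if $n^*(\delta)=O(N)$ for each fixed $\delta$. Size is measured by $d$ in [1]. The two measures have the same order for uniform trees of fixed degree with edge monitors, and $N$ has the advantage of not changing when monitors are added.

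## III. Missing Information

### A. An Example

Take an unobservable node with two receivers, each behind a link of loss $u$. Both receivers miss a probe with probability $u^2$ even if the link into the node is perfect. A loss $\Delta$ of order $u/\sqrt n$ on that link therefore cannot be reliably detected with $n$ probes.

Confusing $0$ with $\Delta$ costs $\Delta^2$ in square error. In divergence it costs order $\Delta$, because it changes whether a state is possible at all. With $d$ such nodes the cost is of order $du/\sqrt n$, which suggests that $n$ must grow as $d^2$.

### B. A General Measure

Let $Y_j=1$ if a monitor in the subtree of $j$, including $j$, receives the probe, and let $Y_j=0$ otherwise. Define
$$A_j=\Pr(X_j=1),\qquad v_j=\Pr(Y_j=1\mid X_j=1),\qquad r_j=1-v_j,$$
$$\beta_j=\alpha_jv_j,\qquad g_j=\sqrt{r_j}/v_j .$$
Then $r_j=g_j=0$ for $j\in O$, and
$$r_j=\prod_{c\in C(j)}(1-\beta_c)=\prod_{c\in C(j)}(q_c+\alpha_cr_c)\qquad(j\in U). \tag{2}$$
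Our measure of missing information is
$$\Gamma=\max_{q\in[0,u]^V}\ \sum_{j\in U}\frac{\sqrt{A_jr_j}}{v_j}. \tag{3}$$
The quantity $A_jr_j$ is the probability that a probe reaches $j$ and no monitor below $j$ reports it.

Two simpler quantities describe the loss patterns that make (3) large. The first allows only a bounded total loss on each path:
$$\Phi=\max\Big\{\sum_{j\in U}\prod_{c\in C(j)}\sqrt{q_c}\ :\ q\in[0,u]^V,\ \sum_{i\in\text{path}}q_i\le2\text{ on every source–leaf path}\Big\}. \tag{4}$$

The second allows whole subtrees to be congested. A bar denotes the value of a quantity when every link has loss $u$. By (2), $g_j$ depends only on the links below $j$, and $g_j\le\bar g_j$. An *antichain* is a set of nodes none of which is an ancestor of another. Put
$$\Lambda=\max\Big\{\sum_{j\in S}\bar g_j\ :\ S\subseteq U\text{ is an antichain}\Big\}. \tag{5}$$

For later use, induction from the leaves in (2) gives
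$$\bar r_j\le4u^2\le u\quad\text{and}\quad\bar g_j\le3u\qquad\text{when }u\le1/4. \tag{6}$$

## IV. Analysis

### A. Bounds

*Theorem 1:* There is $\delta_0>0$, depending only on $u_0$, such that for every tree and monitor set as in Section II, every $u\in[1/N,u_0]$ and every $0<\delta\le\delta_0$,
$$n^*(\delta)\asymp\frac N\delta+\frac{\Gamma^2}{\delta^2}. \tag{7}$$
The same holds with $H^2$ in place of $D$ in (1). The upper bound is attained by an explicit, noniterative estimator.

The lower bound is proved in Appendix II and the upper bound in Appendix III.

In this range of $u$, scalability is thus equivalent to $\Gamma=O(\sqrt N)$. Total variation distance lies between $H^2/2$ and $\sqrt{D/2}$, so a small fixed error in total variation also takes order $N+\Gamma^2$ probes. Note that the form $n\sim cd/\delta$ used in [1] changes in its dependence on $\delta$ as well.

The following result connects the two halves of the proof, and makes $\Gamma$ easier to evaluate.

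*Theorem 2:* For every tree and monitor set as in Section II and every $u\le u_0$, we have $\Gamma\asymp\Phi+\Lambda$.

The proof is in Appendix I. The corollaries below are proved in Appendix IV.

### B. Edge Monitors on Uniform Trees

The uniform $k$-ary tree of depth $L\ge2$ has $k^l$ nodes in layer $l$, for $1\le l\le L$.

*Corollary 1:* Suppose this tree has monitors only at its leaves. Under the conditions of Theorem 1, with constants depending on $k$ and $u_0$,
$$n^*(\delta)\asymp\frac N\delta+\frac{u^kN^\gamma}{\delta^2},\qquad \gamma=2\max\Big\{1,\ \log_k\frac1{k(1-u)}\Big\}. \tag{8}$$

For fixed $\delta$ there are three cases.

| Loss bound | Order of the number of probes |
|---|---|
| $u\le N^{-1/k}$ | $N$ |
| $N^{-1/k}\le u\le1-k^{-2}$ | $u^kN^2$ |
| $u>1-k^{-2}$ | $N^\gamma$, with $\gamma>2$ |

The growth rate does not change at the percolation threshold $u=1-1/k$. It remains quadratic over a range in which most probes may reach no receiver at all.

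### C. Why the Effect Is Absent from the Earlier Analysis

*Corollary 2:* Let $u\le1/4$ and $n\ge6$. On every tree, the estimate $q^\star$ of Appendix III has the following properties.

(a) If all losses lie in $[u^2,u]$, then $\mathbf E\,D(P_q\|P_{q^\star})\lesssim N/n$.

(b) If the depth is at most $1/u$, then $\mathbf E\|q^\star-q\|^2\lesssim N/n$ for all $q\in[0,u]^V$.

Part (b) supplies a linear upper bound for small losses, which footnote 9 of [1] leaves to later work. The small-loss conclusion of [1] therefore survives a change from square error to divergence, and it survives a change from equal to unequal losses. By Corollary 1, it does not survive both changes together.

## V. Internal Monitors

How do topology and placement affect $\Gamma$? Define, from the leaves upward,
$$\Psi_j=\mathbf 1\{j\in U\}+\Big(\sum_{c\in C(j)}\sqrt{\Psi_c}\Big)^2, \tag{9}$$
and let $\Psi=\Psi_0$ be the value at the source.

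*Corollary 3:* Suppose $u\le3/4$ and every unobservable node has at most $K$ children. Then $\Gamma^2\asymp\Psi$, with constants depending only on $u$ and $K$. For each fixed $u>3/4$, this fails on uniform binary trees.

Under these conditions, unobservable nodes in series add their costs, whereas parallel branches add the square roots of their costs. A chain of $d$ unobservable nodes with receivers attached has $\Psi=d$, and is scalable at any depth. If the $d$ nodes form $m$ equal chains hanging from the source, then $\Psi=md$. Every growth exponent between one and two therefore occurs.

The right side of (9) is nondecreasing in each $\Psi_c$. The least value of $\Psi_j$ for each number of monitors in the subtree of $j$ can hence be found by dynamic programming, merging one child at a time. Under the conditions of Theorem 1 and Corollary 3, the resulting placement has sample complexity within a constant factor of the best placement with the same budget.

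*Corollary 4:* Fix $k$ and $0<u\le3/4$. Uniform $k$-ary trees admit a scalable placement with $d$ unobservable nodes if and only if $d=O(\sqrt{N\log N})$.

It is argued in [1] that passive internal monitors do not improve the growth rate for square error. For the density they reduce it from quadratic to linear, but only when they are placed almost everywhere.

## VI. Practical Implications

The hard networks need not be congested. The term $u^kN^2/\delta^2$ in (8) is already forced by networks with loss $u$ on the last hop, tiny or zero loss on the hop before it, and no loss elsewhere. Each receiver then gets a probe with probability at least $(1-u)^2$. A high arrival rate at the monitors is therefore no guarantee that the density has been learned.

The purpose of monitoring also matters. At small losses, a linear number of probes estimates the loss rates in square error. It does not in general estimate the probabilities of all events concerning where packets are dropped. For the latter task, Corollary 2(a) shows the value of knowing that no link is much cleaner than the others.

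## VII. Conclusion

For known trees with independent losses bounded by $u\in[1/N,u_0]$ and passive monitors, we have determined the number of probes needed to estimate the density of network states to small error, up to factors depending only on $u_0$. The result fixes how far the small-loss scalability of [1] extends to the density. We have not optimized the constants, nor treated active monitors, unknown topologies, or loss bounds that tend to one.

## Appendix I. Proof of Theorem 2

*Lower bound.* For an antichain $S$, put loss $u$ on the links below the nodes of $S$ and loss $0$ elsewhere. This shows $\Gamma\ge\Lambda$.

Since $1-q_j\ge e^{-q_j/a}$, a vector feasible in (4) has
$$A_j\ge e^{-2/a}\quad\text{for all } j. \tag{10}$$
Also $r_j\ge\prod_cq_c$ for $j\in U$, by (2). Hence $\Gamma\ge e^{-1/a}\Phi$.

*Two local inequalities.* Fix $q$ and $j\in U$. Number the children of $j$ so that $r_1$ is the smallest of the $r_c$. Telescoping (2) gives
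$$r_j-\prod_cq_c=\sum_c\alpha_cr_c\prod_{i<c}q_i\prod_{i>c}(1-\beta_i)\le r_1+u\sum_{c\ge2}r_c .$$
Let $\kappa=(1+\sqrt u)/2<1$. Since $r_1\le r_2$, we have $\sqrt{r_1}+\sqrt{ur_2}\le\kappa(\sqrt{r_1}+\sqrt{r_2})$. As $\sqrt u\le\kappa$, it follows that
$$\sqrt{r_j}\le\prod_c\sqrt{q_c}+\kappa\sum_c\sqrt{r_c}. \tag{11}$$

The second inequality is
$$g_j\le\frac4a\sqrt{r_j}+\frac1{\sqrt3}\sum_c\frac{g_c}{\alpha_c}. \tag{12}$$
It is immediate if $v_j\ge a/4$. Otherwise, $\alpha_cv_c\le v_j$ implies $r_c>3/4$ for every child. Then $g_j\le1/(\alpha_cv_c)\le(2/\sqrt3)\,g_c/\alpha_c$, and averaging over two children gives (12).

*Summation.* For $i\ge0$, let
$$W=W_i=\{j\in V:(3/4)^{i+1}<A_j\le(3/4)^i\}.$$
Let $\partial W$ consist of the nodes outside $W$ whose parent is in $W$. Because $A_j$ is nonincreasing along paths, $\partial W$ is an antichain. Thus
$$\sum_{j\in\partial W}\sqrt{r_j}\le\sum_{j\in\partial W}g_j\le\Lambda .$$

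Keep $q_c$ when $f(c)\in W$, and set all other losses to zero. On any path, the links with both ends in $W$ have total loss at most $\ln(4/3)$, and at most one further link is kept. The new vector is feasible in (4), so $\sum_{j\in W\cap U}\prod_c\sqrt{q_c}\le\Phi$. Summing (11) over $W\cap U$ now yields
$$(1-\kappa)\sum_{j\in W}\sqrt{r_j}\le\Phi+\Lambda .$$

A link $c$ with both ends in $W$ has $\alpha_c>3/4$. Summing (12) over $W\cap U$ therefore yields
$$\Big(1-\frac4{3\sqrt3}\Big)\sum_{j\in W}g_j\le\frac4a\sum_{j\in W}\sqrt{r_j}+\frac\Lambda a\lesssim\Phi+\Lambda ,$$
and the factor on the left is positive. Finally,
$$\sum_j\sqrt{A_j}\,g_j\le\sum_{i\ge0}(3/4)^{i/2}\sum_{j\in W_i}g_j\lesssim\Phi+\Lambda .$$
Q.E.D.

## Appendix II. Proof of the Lower Bound in Theorem 1

Let $R_n$ be the minimax value of $\mathbf E H^2(P_q,\hat P)$ with $n$ probes. We use three families of loss vectors $q^\sigma\in[0,u]^V$, indexed by $\sigma\in\{0,1\}^S$, and write $P_\sigma=P_{q^\sigma}$.

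### A. Two Lemmas

*Lemma 1 (Assouad):* Suppose that

(i) $H^2(P_\sigma,P_{\sigma'})\ge\sum_{j:\sigma_j\ne\sigma'_j}w_j$ for all $\sigma,\sigma'$, where $w_j\ge0$;

(ii) whenever one coordinate is changed from $0$ to $1$, the $\chi^2$ divergence of the new law of one probe's measurements from the old law is at most $1/(2n)$.

Then $R_n\ge\frac1{16}\sum_jw_j$.

*Proof:* Let $P_{\hat\sigma}$ be a member of the family nearest to $\hat P$ in $H$. The triangle inequality gives $H^2(P_\sigma,\hat P)\ge\frac14H^2(P_\sigma,P_{\hat\sigma})$. Since $D\le\chi^2$, Pinsker's inequality shows that neighboring laws of the $n$ measurements are within total variation $1/2$. For uniform $\sigma$, each event $\hat\sigma_j\ne\sigma_j$ thus has probability at least $1/4$. Now apply (i). Q.E.D.

*Lemma 2:* Suppose $S\subseteq V$ and $q^\sigma_j=\sigma_j\Delta_j$ for $j\in S$, where $\sum_j\Delta_j\le1/4$. Suppose that, for every $\sigma$ and $j\in S$, the links outside $S$ on the path to $j$ all work with probability at least $\rho$. Then (i) holds with $w_j=\rho\Delta_j/4$.

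*Proof:* Let $J=\{j:\sigma_j=1,\ \sigma'_j=0\}$. By symmetry, assume that $J$ carries at least half of the sum of $\Delta_j$ over the differing coordinates. Let $F$ be the event that $X_{f(j)}=1$ and $X_j=0$ for some $j\in J$. Then $P_{\sigma'}(F)=0$, so $H^2(P_\sigma,P_{\sigma'})\ge P_\sigma(F)$.

For $j\in J$, consider the event that $j$ is the only link of $S$ that fails and all links above $j$ work. These events are disjoint, and each implies $F$. Each has probability at least $\frac34\rho\Delta_j$ under $\sigma$. Summing over $J$ proves the claim. Q.E.D.

To check (ii) in the first two families, we reveal the states of all nodes outside the subtree of $j$. This cannot decrease $\chi^2$, and the law of these states does not depend on $\sigma_j$. It therefore suffices to bound $\chi^2$ for the measurements in that subtree, given $X_{f(j)}=1$. If $U$ is empty, these two families are not needed.

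### B. Bounded Loss on Each Path

Let $q$ be feasible in (4), with value $\varphi>0$, and put $\pi_j=\prod_{c\in C(j)}\sqrt{q_c}$. Split the nodes $j\in U$ with $\pi_j>0$ by the parity of their depth. Let $S$ be a class with $\sum_{j\in S}\pi_j\ge\varphi/2$. Set
$$t=\tfrac14\min\{n^{-1/2},1/\varphi\},\qquad\Delta_j=t\pi_j .$$
Let $q^\sigma_j=\sigma_j\Delta_j$ on $S$, and $q^\sigma=q$ elsewhere. These vectors are admissible because $\pi_j\le u$. By (10), Lemma 2 applies with $\rho=e^{-2/a}$.

Let $Q$ be the law of the measurements below $j$ given $X_j=1$. It gives mass $r_j$ to the all-zero outcome. No child of $j$ lies in $S$, so $r_j\ge\pi_j^2$ for every $\sigma$. Setting $\sigma_j=1$ mixes $Q$ with weight $\Delta_j$ on that outcome. Hence
$$\chi^2=\Delta_j^2(1/r_j-1)\le t^2\le1/(16n).$$
Lemma 1 gives $R_n\gtrsim\min\{1,\varphi/\sqrt n\}$, and we may take $\varphi=\Phi$.

### C. Congested Subtrees

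Let $S$ attain (5), and set
$$t=\tfrac14\min\{n^{-1/2},1/\Lambda\},\qquad\Delta_j=t\bar g_j .$$
Then $\sum_j\Delta_j\le1/4$. Also $\Delta_j\le u$: this is clear for $u\ge1/4$, and follows from (6) otherwise.

Start with loss $u$ on the links below the nodes of $S$, and loss $0$ elsewhere. If $\sigma_j=1$, change $q_j$ to $\Delta_j$, and change $\alpha_c$ to $a/(1-\Delta_j)\in[a,1]$ for every $c\in C(j)$. Lemma 2 applies with $\rho=1$.

Given $(Y_c)_{c\in C(j)}$, the law of the measurements below $j$ does not depend on $\sigma_j$. We need only compare the laws of this vector. For $\sigma_j=0$, its entries are independent with means $\beta_c=a\bar v_c$. For $\sigma_j=1$, they are conditionally independent with means $\theta\beta_c$, where $\theta$ equals $0$ with probability $\Delta_j$ and $1/(1-\Delta_j)$ otherwise. The likelihood ratio is
$$\mathbf E_\theta\prod_c\Big[1+(\theta-1)\frac{Y_c-\beta_c}{1-\beta_c}\Big].$$
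Expanding the product and using orthogonality gives
$$\chi^2=\sum_{\emptyset\ne I\subseteq C(j)}\big(\mathbf E(\theta-1)^{|I|}\big)^2\prod_{c\in I}\frac{\beta_c}{1-\beta_c}.$$
The terms with $|I|=1$ vanish. Since $|\theta-1|\le1$, each remaining moment is at most $\mathbf E(\theta-1)^2=\Delta_j/(1-\Delta_j)\le2\Delta_j$ in absolute value. Therefore
$$\chi^2\le4\Delta_j^2\lambda_j/\bar r_j,$$
where $\lambda_j$ is the probability that at least two of the $Y_c$ equal one when $\sigma_j=0$. This is the quantity that appears as a convergence rate in [1, eq. (13)].

Conditioning on the first child with $Y_c=1$ shows that $\lambda_j\le\bar v_j^2$. Hence $\chi^2\le4t^2\le1/(4n)$, and Lemma 1 gives $R_n\gtrsim\min\{1,\Lambda/\sqrt n\}$.

### D. The Linear Term

Let $S$ be the set of leaves, whose size $N_0$ is at least $N/2$. Make all other links lossless. Give leaf $j$ the loss $p(1+\sigma_j\eta)$, where
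$$p=u/2,\qquad p\eta^2=\frac1{4\max\{N_0,n\}} .$$
Since $uN\ge1$, we have $\eta\le1$, so the losses are admissible. Neighbors have $\chi^2\le2p\eta^2\le1/(2n)$.

The two laws of one leaf have $H^2\ge p(\sqrt{1+\eta}-1)^2\ge p\eta^2/6$. The leaves are independent, and $1-H^2/2$ is multiplicative. If $\sigma$ and $\sigma'$ differ in $h$ coordinates, then
$$H^2(P_\sigma,P_{\sigma'})\ge2\big(1-e^{-hp\eta^2/12}\big)\ge hp\eta^2/12 .$$
Lemma 1 gives $R_n\gtrsim\min\{1,N/n\}$.

The three bounds and Theorem 2 give $R_n\gtrsim\min\{1,\ N/n+\Gamma/\sqrt n\}$. Choose $\delta_0$ smaller than the implied constant. Then $R_n\le\delta\le\delta_0$ forces $n\gtrsim N/\delta+\Gamma^2/\delta^2$. Since $H^2\le D$, the bound holds for both measures. Q.E.D.

## Appendix III. Proof of the Upper Bound in Theorem 1

Let $n\ge6$, and form six batches of $m=\lfloor n/6\rfloor$ probes. We estimate each loss together with the size of its error. We then raise small estimates to that error level, so that no possible event is declared impossible.

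### A. Conditional Frequencies

Let $Y,Z$ be observable binary variables that vanish unless $X_i=1$. Suppose that, given $X_i=1$, they are independent with means $p,p'>0$. In one batch, let $M$ count the probes with $Z=1$, let $M^+$ count those with $Y=Z=1$, and put $M^-=M-M^+$. Define
$$\hat p=\frac{M^+}M,\qquad\hat s=\frac{M^-+1}{M+1},\qquad\hat\eta=\frac1{M^++1},$$
with $\hat p=1$ when $M=0$. Let $s$ and $\eta$ be the last two expressions with each count replaced by its mean. With $\nu=\mathbf EM^+=mA_ipp'$, we have
$$\eta=\frac1{\nu+1},\qquad\max\{1-p,\eta\}\le s\le1-p+\eta. \tag{13}$$

Let $\xi=\min\{1,|\hat p-p|/p\}$. Given $M$, the count $M^+$ is binomial with parameters $M$ and $p$. Thus $\mathbf E[\xi^2\mid M]\le2(1-p)/(p(M+1))$, and this also holds when $M=0$. Since $\mathbf E[1/(M+1)]\le1/\mathbf EM$,
$$\mathbf E\xi^2\le\frac{2(1-p)}\nu,\qquad\mathbf E(1-\hat p)^2\le\mathbf E(1-\hat p)\le1-p. \tag{14}$$

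### B. One Run

A run uses two batches. Fix $j\in V$. We use up to three conditional frequencies, whose associated quantities carry the subscripts $0,1,2$.

*Frequency 0* uses the first batch and $Y=Y_j$, so that $p_0=\beta_j$. If $f(j)$ is the source or is observable, take $Z=X_{f(j)}$. Otherwise take $Z=Y_{j'}$, where $j'$ is the next sibling of $j$ in a fixed cyclic order. In the former case we read $v_{j'}=1$ and $g_{j'}=0$.

*Frequencies 1 and 2* are used when $j\in U$. Let $c_1,c_2$ be two fixed children of $j$. Put $Y'=Y_{c_1}$ and $Y''=\max_{c\in C(j)\setminus\{c_1\}}Y_c$. Frequency 1 uses $(Y,Z)=(Y',Y'')$ on the first batch, and frequency 2 uses $(Y'',Y')$ on the second. Then $r_j=(1-p_1)(1-p_2)$ and $\nu_1=\nu_2$.

The run computes
$$\hat v=1-(1-\hat p_1)(1-\hat p_2),\qquad\hat q=\max\{0,\,1-\hat p_0/\hat v\},\qquad\hat\tau^2=\hat s_0\hat\eta_0+\hat s_1\hat s_2\hat\eta_1 ,$$
with $\hat q=0$ if $\hat v=0$. For $j\in O$, set $\hat v=1$ and omit the second term of $\hat\tau^2$. Let $\tau^2$ be the same expression without hats. Write
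$$\mu=mA_j,\qquad e_j=g_j+g_{j'}+g_{c_1}+g_{c_2},$$
omitting the last two terms for $j\in O$. We claim that
$$\mathbf E(\hat q-q_j)^2\lesssim\tau^2, \tag{15}$$
$$\mathbf E\hat\tau^2\lesssim\tau^2,\qquad\mathbf E\hat\tau^{-2}\lesssim\tau^{-2}, \tag{16}$$
$$\tau^2\lesssim\frac{q_j+e_j^2}\mu+\frac1{\mu^2}. \tag{17}$$

*Proof of (15).* Let $\zeta=\min\{1,|\hat v-v_j|/v_j\}$, which is zero for $j\in O$. For $j\in U$,
$$\hat v-v_j=(1-p_2)(\hat p_1-p_1)+(1-\hat p_1)(\hat p_2-p_2).$$
If $v_j<1/2$, then $r_j>1/2$, and $\zeta\le\xi_1+\xi_2$ because $v_j\ge p_1,p_2$. If $v_j\ge1/2$, then $\zeta\le2(1-p_2)\xi_1+2(1-\hat p_1)\xi_2$, because $|\hat p_i-p_i|\le\xi_i$. In both cases, (14) and the independence of the batches give $\mathbf E\zeta^2\le32r_j/\nu_1$.

It follows that
$$\mathbf E\xi_0^2\le4s_0\eta_0,\qquad\mathbf E\zeta^2\le64s_1s_2\eta_1 .$$
Indeed, if the relevant $\nu$ is at least one, use $1/\nu\le2\eta$ and (13). Otherwise every factor $s$ or $\eta$ is at least $1/2$, while $\xi_0,\zeta\le1$.

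Finally, $|\hat q-q_j|\le2(\xi_0+\zeta)$. This is trivial if $\xi_0=1$ or $\zeta\ge1/2$. Otherwise $\hat p_0/\hat v=\alpha_j(1+x)/(1+z)$ with $|x|=\xi_0$ and $|z|=\zeta<1/2$, and the inequality follows.

*Proof of (16).* A binomial variable $B$ with mean $b$ satisfies $\mathbf E(B+1)^l\lesssim(b+1)^l$ for integers $|l|\le5$. For positive $l$, use the factorial moments. For negative $l$, use $B\ge0$ and $\mathbf E[1/((B+1)\cdots(B+|l|))]\le b^{-|l|}$.

Each term of $\hat\tau^2$ is a product of at most five factors $(B+1)^{\pm1}$. Hölder's inequality bounds the mean of the term, and of its reciprocal, by a constant times the value without hats. This gives the first bound. For the second, retain only the term whose value without hats is larger.

*Proof of (17).* By (13), each term of $\tau^2$ is at most $3(t+\eta)\eta$, where $\eta=1/(\nu+1)$ and $\nu\ge a^2\mu v_xv_y$. For the first term, $t=1-\beta_j$ and $(x,y)=(j,j')$. For the second, $t=r_j$ and $(x,y)=(c_1,c_2)$. In both cases $t\le q_j+g_j^2$.

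If $v_x,v_y\ge1/2$, then $\eta\lesssim1/\mu$, which suffices. Otherwise, say $v_x\le v_y$ and $v_x<1/2$. Then $(t+\eta)\eta\le2\eta\lesssim1/(\mu v_x^2)\le2g_x^2/\mu$, which also suffices.

### C. The Estimator

Perform three runs on disjoint pairs of batches, and set
$$q_j^\star=\min\big\{u,\ \max\{\hat q^{(1)},\hat q^{(2)},\hat\tau^{(3)}\}\big\},\qquad\hat P=P_{q^\star}.$$
We have $|q_j^\star-q_j|\le|\hat q^{(1)}-q_j|+|\hat q^{(2)}-q_j|+\hat\tau^{(3)}$. By (15) and (16),
$$\mathbf E(q_j^\star-q_j)^2\lesssim\tau^2. \tag{18}$$

Let $D_j$ be the divergence of Bernoulli$(q_j)$ from Bernoulli$(q_j^\star)$. Bounding it by $\chi^2$ gives $D_j\le(q_j-q_j^\star)^2/(aq_j^\star)$. We show that
$$\mathbf ED_j\lesssim\min\{\tau^2/q_j,\ \tau\}, \tag{19}$$
where a quotient by $q_j=0$ is read as infinity.

On the event $q_j^\star\ge q_j/2$, the ratio $(q_j-q_j^\star)^2/q_j^\star$ is at most both $2(q_j-q_j^\star)^2/q_j$ and $|q_j-q_j^\star|$. By (18), its contribution satisfies (19).

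On the event $q_j^\star<q_j/2$, both $\hat q^{(1)}$ and $\hat q^{(2)}$ are below $q_j/2$, and $q_j^\star\ge\hat\tau^{(3)}$. By independence, Chebyshev's inequality, (15) and (16), the contribution is at most a constant times
$$q_j^2\,\min\{1,\tau^2/q_j^2\}^2\,\tau^{-1}\le\min\{\tau^2/q_j,\ \tau\}.$$
This proves (19).

The chain rule gives $D(P_q\|P_{q^\star})=\sum_jA_{f(j)}D_j$, and $A_{f(j)}\le A_j/a$. The function $x\mapsto\min\{x/q_j,\sqrt x\}$ is nondecreasing and subadditive. Inserting (17) into (19) therefore gives
$$\mathbf E\,D(P_q\|P_{q^\star})\lesssim\frac Nn+\sum_{j\in V}\min\Big\{\frac{e_j^2}{nq_j},\ e_j\sqrt{\frac{A_j}n}\Big\}. \tag{20}$$

A given $g_i$ occurs in $e_j$ only when $j$ is $i$, the previous sibling of $i$, or the parent of $i$. In each case $A_j\le A_i/a$. Hence $\sum_je_j\sqrt{A_j}\lesssim\Gamma$, and the risk is $\lesssim N/n+\Gamma/\sqrt n$. This is the upper bound in (7). Q.E.D.

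## Appendix IV. Proofs of the Corollaries

### A. Corollary 1

Let $b=\max\{k,1/(ka)\}$. Since $b^{2L}\asymp N^\gamma$, it suffices to show that $\Phi+\Lambda\asymp u^{k/2}b^L$.

Putting loss $u$ on the last layer alone gives $\Phi\ge u^{k/2}k^{L-1}$, and clearly $\Phi\le u^{k/2}N$. A node in layer one has $\bar r\ge u^k$ and, by a union bound over its receivers, $\bar v\le(ka)^{L-1}$. Thus $\Lambda\gtrsim u^{k/2}(ka)^{-L}$.

It remains to bound $\Lambda$ from above. If $u\le1/4$, then (2) and (6) give $\bar r_j\le(2u)^k$ and $\bar v_j\ge3/4$. Hence $\Lambda\lesssim u^{k/2}N$.

If $u>1/4$, let $y_h$ be the value of $1/\bar v$ at height $h$, so that $y_0=1$. The inequality $(1-x)^k\le1/(1+kx)$ in (2) gives $y_h\le1+y_{h-1}/(ka)$. Hence $y_h\le2b^h\le2k^h(b/k)^L$. The sum of $k^h$ over an antichain is at most the number $k^L$ of leaves. Therefore $\Lambda\le2b^L\lesssim u^{k/2}b^L$. Q.E.D.

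### B. Corollary 2

By (6), $e_j\le12u$. In case (a), $e_j^2/q_j\le144$, and (20) gives the claim. In case (b), $A_j\ge e^{-4/3}$, so $\mu\gtrsim n$, and (17) and (18) give the claim. Q.E.D.

### C. Corollary 3

We have $\max_{0\le x\le1}(\sqrt x+z\sqrt{1-x})=\sqrt{1+z^2}$ for $z\ge0$. Induction on (9) then gives
$$\sqrt\Psi=\max\Big\{\sum_{j\in U}\sqrt{x_j}\ :\ x\ge0,\ \sum_{j\in U\cap\text{path}}x_j\le1\text{ on every source–leaf path}\Big\}. \tag{21}$$
If $q$ is feasible in (4), then $x_j=\frac12\min_{c\in C(j)}q_c$ is feasible in (21). Hence $\Phi\le\sqrt{2\Psi}$.

For the reverse bound, call a node *live* if its subtree, including itself, meets $U$. Call an unobservable node *lowest* if it has no live child, and *branching* if it has at least two. Let $\ell$ be the number of lowest nodes. They form an antichain, so $\ell\le\sqrt\Psi$. There are at most $\ell$ branching nodes.

Let $x$ attain (21). At each nonbranching $j\in U$, put loss $ux_j$ on the link to its live child, if it has one, and loss $u$ on the links to its other children. Set all remaining losses to zero. A path contains at most one link of the second kind, so its total loss is at most $2u$. It follows that
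$$\Phi\ge u^{K/2}\max\Big\{\ell,\sum_{j\text{ nonbranching}}\sqrt{x_j}\Big\}\ge\tfrac12u^{K/2}\sqrt\Psi .$$

To bound $\Lambda$, let $\ell_j\ge1$ count the lowest nodes in the subtree of $j\in U$. We show by induction that $1/\bar v_j\le5\ell_j-1$. If $j$ has an observable child, then $\bar v_j\ge a\ge1/4$, as required. Otherwise, let $y_1,y_2$ be the values of $1/\bar v$ at two children, and put $y=y_1+y_2\ge2$. Then
$$\bar v_j\ge1-\Big(1-\frac1{4y_1}\Big)\Big(1-\frac1{4y_2}\Big)=\frac{4y-1}{16y_1y_2}\ge\frac{4y-1}{4y^2}\ge\frac1{y+1}.$$
By the induction hypothesis, $y+1\le5\ell_j-1$. Summing over an antichain gives $\Lambda\le5\ell\le5\sqrt\Psi$. Theorem 2 now yields $\Gamma^2\asymp\Psi$.

For fixed $u>3/4$, uniform binary trees with edge monitors have $\Gamma^2\asymp N^\gamma$ with $\gamma>2$, by part A. On the other hand, (21) gives $\Psi\le N^2$. Q.E.D.

### D. Corollary 4

By Theorem 1 and Corollary 3, scalability is equivalent to $\Psi=O(N)$. Taking $x_j=1/L$ in (21) gives $\Psi\ge d^2/L$ for every placement. Hence $d=O(\sqrt{N\log N})$ is necessary.

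Conversely, suppose $d=O(\sqrt{N\log N})$, and let $h=\lfloor L/4\rfloor$. For large $N$, there are more than $d$ nodes at height $h$. Choose $\lceil d/h\rceil$ of them, and from each follow a downward path of $h$ internal nodes. Leave $d$ nodes on these paths unobservable, and monitor all other nodes. By (9),
$$\Psi\le\lceil d/h\rceil^2h=O(d^2/L+L)=O(N).$$
Q.E.D.
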